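# Deviation Probabilities Do Not Determine the Vapnik-Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several authors have proposed to measure the Vapnik-Chervonenkis (VC) dimension of a learning machine by simulating its uniform deviations under a fixed distribution. We ask whether the dimension is a function of such data, and we show that it is not, even up to a constant factor. For every $s\ge 64$, there are families of each VC dimension from $6s$ to $s^3$, on one finite space with the uniform distribution, whose deviation probabilities are exactly equal for all sample sizes and all accuracies. With dimensions from $3r$ to $r^2$, the same holds for one-sided and two-sample deviations, training errors and learning curves, even under random labels. If the accuracy stays bounded away from zero, dimension one cannot be told from infinite dimension.

## 1 Introduction and motivations

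The inequality of Vapnik and Chervonenkis [12] bounds the probability of a uniform deviation between frequencies and probabilities in terms of one integer, the VC dimension. Its refinements (see e.g. [11], [14], [5]) go in the same direction, from the dimension to the probability tail.

There is also a programme in the opposite direction. Vapnik, Levin and Le Cun [13] simulate maximal deviations and fit a curve whose parameter is an *effective* VC dimension. This fit has been studied further in [9] and [7]. Vayatis and Azencott [15] proved VC bounds for fixed families of distributions, and proposed to read the effective dimension from the simulated tail.

Suppose that the simulation is perfect, so that the tail is known exactly for every sample size and every accuracy. In the spirit of Kac's question about drums [6], we ask: **does the tail determine the VC dimension?** We have not found this question in the literature.

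The looseness of VC bounds does not settle it. A part of the family which lives on a region of small probability has a small effect on the tail, but exact data record small effects. Indeed, for almost every distribution on a finite space, the tail determines the family itself up to complements (Sect. 4).

We show that the answer is nevertheless negative, with a polynomial gap. The idea is to replace a family of large dimension by many families of small dimension, placed on disjoint copies of the space, whose contributions add up to the same total.

## 2 Classical relations between deviations and dimension

Let $P$ be the distribution of a pair $(X,Y)\in\mathcal X\times\{0,1\}$, and let $\mu$ be the distribution of $X$. Let $\Gamma$ be a countable family of measurable subsets of $\mathcal X$. Its VC dimension $V$ is the supremum of the cardinalities of the finite sets which it shatters. With $\mu_n$ the empirical measure of an i.i.d. sample, the quantity studied in [15] is

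$$Q(n,\epsilon,\Gamma,\mu)=\mathbf{Pr}\Big\{\sup_{C\in\Gamma}|\mu_n(C)-\mu(C)|>\epsilon\Big\}.$$

Write $L(C)=P\{\mathbb 1_C(X)\ne Y\}$ for the true error of $C$. Write $\hat L_n(C)$ and $\hat L_n'(C)$ for its empirical errors on two independent samples of size $n$. An experimenter may record any of the following statistics:

- **(a)** the uniform deviation $\sup_{C\in\Gamma}|\hat L_n(C)-L(C)|$, whose tail is $Q$ when $Y=0$;
- **(b)** the one-sided deviation $\sup_{C\in\Gamma}(L(C)-\hat L_n(C))$;
- **(c)** the two-sample deviation $\sup_{C\in\Gamma}(\hat L_n(C)-\hat L_n'(C))$, used in [13];
- **(d)** the training error $\min_{C\in\Gamma}\hat L_n(C)$;
- **(e)** the worst true error among the minimizers of $\hat L_n$.

We recall three standard facts.

- By Sauer's lemma [8], [12], the family $\Gamma$ has at most $(m+1)^V$ traces on $m$ points.
- For $n\ge V\ge2$, the supremum over *all* $\mu$ of $\mathbf E\sup_C|\mu_n(C)-\mu(C)|$ is of order $\sqrt{V/n}$. The upper bound is in [3], and the lower bound comes from the uniform distribution on a shattered set. Thus the worst case determines $V$ up to a constant factor.
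- Adding to $\Gamma$ the complements of its members leaves $Q$ unchanged, and gives a family of dimension at most $2V+1$.

*Remark 1.* By the last fact, one can only hope to recover $V$ from $Q$ up to a constant factor. One must also disregard shattering on null sets, which has no effect on $Q$. In all our examples, the shattered points are atoms or cells of positive probability.

This leaves three questions for a fixed distribution.

1. Does $Q$ determine $V$ up to a constant factor?
2. Does it help to change the labels, or to record the other statistics?
3. If $\epsilon$ stays bounded away from zero, as in the large deviations regime, does $Q$ at least tell whether $V$ is finite?

## 3 Exact non-identifiability results

We write $[m]=\{1,\dots,m\}$. The first two theorems take place on a product $\mathcal X=[M]\times S$ of finite sets. We call a distribution of $X$, or of $(X,Y)$, *balanced* if the first coordinate of $X$ is uniform on $[M]$ and independent of the remaining variables. The uniform distribution on $\mathcal X$ is balanced. It remains so with random labels, or with any target, noisy or not, which depends only on the second coordinate.

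**Theorem 1.** *For every integer $s\ge64$, there exist an integer $M$ and families $\Gamma_W$ of subsets of $[M]\times[s^3]$, indexed by the integers $6s\le W\le s^3$, such that $\Gamma_W$ has VC dimension $W$ and*

$$Q(n,\epsilon,\Gamma_W,\mu)=Q(n,\epsilon,\Gamma_{W'},\mu)$$

*for all $W,W'$, all $n\ge1$, all $\epsilon>0$ and all balanced $\mu$.*

With a quadratic gap instead of a cubic one, the coincidence extends to the other experiments.

**Theorem 2.** *For every integer $r\ge16$, there exist an integer $M$ and families $\Gamma_W$ of subsets of $[M]\times[r^2]$, indexed by the integers $3r\le W\le r^2$, such that $\Gamma_W$ has VC dimension $W$ and the following holds. For all $n\ge1$ and all balanced $P$, the law of each of the statistics* (a)–(e) *does not depend on $W$.*

When small values of $\epsilon$ are excluded, the gap becomes infinite.

**Theorem 3.** *Let $\mu$ be Lebesgue measure on $[0,1]$, and let $0<\epsilon_0<1$. There exist countable families $\Gamma_W$ of finite unions of intervals, indexed by $W\in\{1,2,\dots,\infty\}$, such that $\Gamma_W$ has VC dimension $W$ and $Q(n,\epsilon,\Gamma_W,\mu)$ does not depend on $W$, for all $n\ge1$ and all $\epsilon\ge\epsilon_0$.*

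*Remark 2.* The examples transfer to any atomless distribution on $\mathbb R^d$. It suffices to replace points or intervals by cells with the same probabilities.

*Remark 3.* We do not know whether the exponents $3$ and $2$ can be improved. In particular, we do not know whether Theorem 3 remains true when equality is required for all $\epsilon>0$. Remark 5 shows that the two exponents are the best which our construction can give.

## 4 Comparison with identifiable cases

Two elementary observations show how much information exact data usually carry.

**Proposition 1.** *Let $\mathcal X$ be finite, and let the masses $\mu(\{x\})$ be linearly independent over $\mathbb Q$. For every $C\ne\emptyset,\mathcal X$, the function $Q(\cdot,\cdot,\Gamma,\mu)$ determines whether $\Gamma$ contains at least one of $C$ and $\mathcal X\setminus C$.*

*Proof.* We may assume that $\Gamma$ is closed under complements. Then $Q$ gives the law of $D_n=\max_{C'\in\Gamma}(\mu_n-\mu)(C')$. We claim that $C\in\Gamma$ if and only if some $D_n$ has an atom in $\mathbb Q-\mu(C)$.

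Such an atom yields $C'\in\Gamma$ with $\mu(C')-\mu(C)\in\mathbb Q$. Since the masses are linearly independent and sum to one, $\mathbb 1_{C'}-\mathbb 1_C$ is constant. Hence $C'=C$.

Conversely, let $C\in\Gamma$. For large $n$, with positive probability, $\mu_n$ is so close to $\mu(\cdot\mid C)$ that $\mu_n-\mu$ is positive at the points of $C$ and negative elsewhere. Then $D_n=\mu_n(C)-\mu(C)$. □

**Proposition 2.** *Let $\mathcal X$ consist of $N$ points of positive probability, and let $Y$ be a fair coin independent of $X$. Suppose that the training error has the same law for $\Gamma$ and $\Gamma'$ at every sample size. Then $|\Gamma|=|\Gamma'|$, and their VC dimensions satisfy $V\le V'\log_2(N+1)$.*

*Proof.* The number $2^n\,\mathbf{Pr}\{\min_{C\in\Gamma}\hat L_n(C)=0\}$ is the expected number of traces of $\Gamma$ on the sample, which tends to $|\Gamma|$. By Sauer's lemma, $2^V\le|\Gamma|=|\Gamma'|\le(N+1)^{V'}$. □

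Our spaces are very large, and the large dimension is carried by a set of probability $1/M$. Proposition 2 shows that, in Theorem 2, the size of the space has to be at least exponential in the ratio of the dimensions. Its proof also shows that the families of Theorem 2 have the same annealed entropy at every sample size.

## 5 Application to the measurement of the VC dimension

Call *measurement procedure* any randomized rule of the following kind. At each step, it chooses a sample size, a balanced distribution and one of the statistics (a)–(e). It then observes this statistic on fresh data. The choices may depend on earlier observations. After any number of steps, the rule returns a number $\hat V$.

**Corollary 1.** *Let $r\ge16$ and $\kappa=\sqrt{r/3}$. For every measurement procedure, one of the families $\Gamma_W$ of Theorem 2 satisfies*

$$\mathbf{Pr}\{W/\kappa<\hat V<\kappa W\}\le\frac12 .$$

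*Proof.* By Theorem 2 and induction on the steps, the law of the observations does not depend on $W$. Neither does the law of $\hat V$. The intervals $(W/\kappa,\kappa W)$ for $W=3r$ and $W=r^2$ are disjoint, so one of them has probability at most $1/2$. □

*Remark 4.* An effective dimension fitted as in [13] or [15] may still be a useful summary of the deviations. The corollary says that no calibration turns it into the VC dimension.

## 6 Proofs of Theorems 1, 2 and 3

The proof of the first two theorems has two ingredients. The first is a pair of lists of families which cannot be distinguished by $k$ linear tests. It is an analogue of the Prouhet-Tarry-Escott lists of integers with equal power sums [16]. We obtain it from the interpolation lemma of Frankl and Pach [4] and Smolensky [10], recalled in the appendix. Related linear relations between 0/1 polytopes are familiar in matroid theory [2].

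The second ingredient is a symmetric family of small dimension, which we call the shield. It detects a deviation whenever more than $k$ tests are involved.

### 6.1 Equivalent lists

Let $S=[V]$. For $g\in\mathbb R^S$ and $C\subset S$, write $g(C)=\sum_{x\in C}g(x)$. A *slab* is a family of the form

$$F(g,T)=\{C\subset S:\ g(C)\in T\},$$

where $T\subset\mathbb R$ is a closed interval, possibly unbounded. Let $\mathcal F_k$ be the collection of intersections of at most $k$ slabs. It contains the full family $2^S$.

Two finite lists $(K_i)$ and $(K_i')$ of subfamilies of $2^S$ are *$k$-equivalent* if

$$\#\{i:K_i\subset F\}=\#\{i:K_i'\subset F\}\qquad\text{for all }F\in\mathcal F_k. \tag{1}$$

Taking $F=2^S$ shows that such lists have the same length. The relation is preserved under concatenation.

**Lemma 1.** *Let $k\ge1$ and $d=2k(V+1)^2$. There are pairwise $k$-equivalent lists $\mathbf K_1,\dots,\mathbf K_V$ such that the first family of $\mathbf K_W$ is $2^{[W]}$, and each of its other families has at most $d$ members.*

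*Proof.* Identify $2^S$ with the vertices of the unit cube of $\mathbb R^V$. Half-spaces of $\mathbb R^V$ have VC dimension $V+1$. They therefore have at most $(2^V+1)^{V+1}\le2^{(V+1)^2}$ traces on these vertices. A slab is an intersection of two such traces, so $|\mathcal F_k|\le2^d$. As a collection of subsets of $2^S$, the collection $\mathcal F_k$ thus has VC dimension at most $d$.

By Lemma 2 in the appendix, for each $W$ there are integers $c_A$ such that

$$\mathbb 1\{2^{[W]}\subset F\}=\sum_{A\subset2^S,\ |A|\le d}c_A\,\mathbb 1\{A\subset F\}\qquad\text{for all }F\in\mathcal F_k.$$

Let $\mathbf A_W$ be the list made of $2^{[W]}$, followed by $|c_A|$ copies of each $A$ with $c_A<0$. Let $\mathbf B_W$ consist of $c_A$ copies of each $A$ with $c_A>0$. The identity says that $\mathbf A_W$ and $\mathbf B_W$ are $k$-equivalent.

Define $\mathbf K_W$ as $\mathbf A_W$ followed by all the $\mathbf B_{W'}$ with $W'\ne W$. Then each $\mathbf K_W$ is $k$-equivalent to the concatenation of $\mathbf B_1,\dots,\mathbf B_V$. □

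### 6.2 The shield

Fix a nonempty family $\mathcal B\subset2^S$ and an integer $r\ge1$. We say that $(\mathcal B,r)$ *witnesses* an interval $T\ni0$ if, for every $g\in\mathbb R^S$,

$$F(g,T)\ne2^S\quad\Longrightarrow\quad r\,g(B)\notin T\ \text{ for some }B\in\mathcal B. \tag{2}$$

The subsets $\{i\}\times S$ of $[M]\times S$ will be called *sites*. The *shield* is the family

$$\Sigma=\{\emptyset\}\cup\{I\times B:\ I\subset[M],\ |I|=r,\ B\in\mathcal B\}.$$

To a list $\mathbf K=(K_1,\dots,K_M)$ we associate the family

$$\Gamma(\mathbf K)=\Sigma\cup\{\{i\}\times C:\ i\in[M],\ C\in K_i\}.$$

We identify a signed measure $G$ on $[M]\times S$ with its restrictions $G_1,\dots,G_M\in\mathbb R^S$ to the sites. For a permutation $\pi$ of $[M]$, we set $G^\pi=(G_{\pi(1)},\dots,G_{\pi(M)})$.

**Proposition 3.** *Let $k=2r|\mathcal B|$, and let $\mathbf K,\mathbf K'$ be $k$-equivalent lists of length $M$. Let $G$ be a random signed measure and $T$ a random closed interval, such that $(G^\pi,T)$ has the law of $(G,T)$ for every $\pi$. Assume that $(\mathcal B,r)$ witnesses $T$ whenever $0\in T$. Then*

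$$\mathbf{Pr}\{G(C)\in T\text{ for all }C\in\Gamma(\mathbf K)\}=\mathbf{Pr}\{G(C)\in T\text{ for all }C\in\Gamma(\mathbf K')\}.$$

*Proof.* Let $N(\mathbf K)$ be the number of permutations $\pi$ such that $G^\pi(C)\in T$ for all $C\in\Gamma(\mathbf K)$. By invariance, the left-hand side equals $\mathbf EN(\mathbf K)/M!$. We show that $N(\mathbf K)=N(\mathbf K')$ for every value of $(G,T)$.

The shield is invariant under permutations of the sites. So both numbers vanish if $G(C)\notin T$ for some $C\in\Sigma$. Assume from now on that $G(C)\in T$ for all $C\in\Sigma$. In particular, $0\in T$. Put

$$F_j=F(G_j,T),\qquad J=\{j\in[M]:\ F_j\ne2^S\}.$$

We claim that $|J|\le k$. By (2), each $j\in J$ has a set $B\in\mathcal B$ such that $rG_j(B)$ lies above or below $T$. If $|J|>k$, some $r$ indices share the same $B$ and the same side. Call $I$ the set of these indices. Then $G(I\times B)$ is the average of the numbers $rG_j(B)$, $j\in I$, so it lies outside $T$. This contradicts our assumption on $\Sigma$.

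Consider the $M\times M$ matrices $m_{ij}=\mathbb 1\{K_i\subset F_j\}$ and $m'_{ij}=\mathbb 1\{K_i'\subset F_j\}$. We have

$$N(\mathbf K)=\sum_\pi\prod_im_{i\pi(i)},\qquad N(\mathbf K')=\sum_\pi\prod_im'_{i\pi(i)}. \tag{3}$$

In both matrices, the columns outside $J$ consist of ones. For $J'\subset J$, apply (1) to $\bigcap_{j\in J'}F_j$, which belongs to $\mathcal F_k$. It shows that the two matrices have the same number of rows equal to one throughout $J'$.

By inclusion-exclusion, every 0/1 vector occurs equally often as a row of $m$ and as a row of $m'$. The matrices therefore differ by a permutation of their rows, and the sums in (3) are equal. □

### 6.3 The dimensions

Apply Lemma 1 with $k=2r|\mathcal B|$, and set $\Gamma_W=\Gamma(\mathbf K_W)$. All these families live on the same space $[M]\times S$.

**Proposition 4.** *The family $\Gamma_W$ has VC dimension exactly $W$ whenever $v_0\le W\le V$, where*

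$$v_0=\log_2|\mathcal B|+\max\big\{r+2,\ \log_2\big(5r(V+1)^2\big)\big\}. \tag{4}$$

*Proof.* The set $\{1\}\times[W]$ is shattered. Let $D$ be any shattered set. We show that $|D|\le W$.

If $D$ lies in the first site, counting traces gives $2^{|D|}\le2^W+|\mathcal B|<2^{W+1}$.

If $D$ lies in another site, then, with $d=4r|\mathcal B|(V+1)^2$,

$$2^{|D|}\le d+|\mathcal B|+1\le5r|\mathcal B|(V+1)^2\le2^W.$$

Suppose finally that $D$ contains two points in different sites. The $2^{|D|-2}$ subsets of $D$ which contain both points must be traces of sets $I\times B$ of the shield. In particular, $D$ itself is such a trace, so it meets at most $r$ sites. The trace of $I\times B$ on $D$ depends only on $B$ and on which of these sites belong to $I$. Hence $2^{|D|-2}\le2^r|\mathcal B|$, and $|D|\le v_0\le W$. □

### 6.4 Proof of Theorem 1

Let $V=s^3$ and $r=4s$, and identify $S$ with $[s]\times[s^2]$. We construct $\mathcal B$ by the fourth moment method [1].

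Choose a power of two $q$ with $s^2\le q<2s^2$, distinct elements $x_1,\dots,x_{s^2}$ of $\mathbb F_q$, and a nontrivial additive character $\chi:\mathbb F_q\to\{\pm1\}$. Let $f$ be a uniformly random polynomial of degree at most $3$ over $\mathbb F_q$. The signs $\rho_u=\chi(f(x_u))$ are uniform and four-wise independent. The vector $\rho$ takes at most $q^4\le16s^8$ values.

Let $\mathcal B$ consist of the sets

$$B_{\sigma,\rho}=\{(b,u)\in S:\ \sigma_b\rho_u=1\},$$

for all $\sigma\in\{\pm1\}^s$ and all values of $\rho$. This family is closed under complements, and $|\mathcal B|\le16s^82^s$.

Given $g\in\mathbb R^S$, put $Z_b=\sum_u\rho_u\,g(b,u)$. Four-wise independence gives

$$\mathbf EZ_b^2=\sum_ug(b,u)^2,\qquad \mathbf EZ_b^4\le3(\mathbf EZ_b^2)^2.$$

Hölder's inequality gives $\mathbf EZ_b^2\le(\mathbf E|Z_b|)^{2/3}(\mathbf EZ_b^4)^{1/3}$. Together with the Cauchy-Schwarz inequality, this yields

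$$\mathbf E|Z_b|\ge\frac1{\sqrt3}\Big(\sum_ug(b,u)^2\Big)^{1/2}\ge\frac1{\sqrt3\,s}\sum_u|g(b,u)|.$$

Hence $\sum_b|Z_b|\ge\|g\|_1/(\sqrt3\,s)$ for some value of $\rho$. Choose signs $\sigma_b$ with $\sigma_bZ_b=|Z_b|$. Then

$$\sum_b|Z_b|=g(B_{\sigma,\rho})-g(S\setminus B_{\sigma,\rho}).$$

One of these two sets, say $B$, therefore satisfies

$$r\,|g(B)|\ge\frac{4s}{2\sqrt3\,s}\|g\|_1\ge\max_{C\subset S}|g(C)|.$$

Thus $(\mathcal B,r)$ witnesses every interval $[-\epsilon,\epsilon]$.

For balanced $\mu$, the law of $G=\mu_n-\mu$ is invariant under permutations of the sites. Proposition 3, with $T=[-\epsilon,\epsilon]$, shows that $Q(n,\epsilon,\Gamma_W,\mu)$ does not depend on $W$.

For $s\ge64$, the maximum in (4) equals $4s+2$, so

$$v_0\le5s+8\log_2s+6\le6s.$$

Proposition 4 gives the dimensions. □

### 6.5 Proof of Theorem 2

Let $V=r^2$, and divide $S$ into blocks $S_1,\dots,S_r$ of size $r$. Let $\mathcal B$ be the family of the sets contained in a single block, so that $|\mathcal B|\le r2^r$.

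For every $C\subset S$, the number $g(C)$ is the average of the $r$ numbers $r\,g(C\cap S_b)$. If it lies outside an interval, so does one of them. Thus $(\mathcal B,r)$ witnesses *every* closed interval containing $0$.

For $r\ge16$, both $r+2+\log_2r$ and $\log_2(5r^2(r^2+1)^2)$ are at most $2r$. So $v_0\le3r$, and Proposition 4 gives the dimensions.

Now observe that

$$\mathbb 1\{\mathbb 1_C(x)\ne y\}=y+(1-2y)\mathbb 1_C(x).$$

Any fixed linear combination $H(C)$ of $L(C)$, $\hat L_n(C)$ and $\hat L_n'(C)$ can therefore be written as $c+G(C)$, with $G$ a random signed measure and $c=H(\emptyset)$. If $P$ is balanced, then $(G^\pi,c)$ has the law of $(G,c)$.

For a closed interval $T_0$, apply Proposition 3 with $T=T_0-c$. It shows that

$$\mathbf{Pr}\{H(C)\in T_0\text{ for all }C\in\Gamma_W\}$$

does not depend on $W$. Neither do the laws of $\max H$, $\min H$ and $\max|H|$ over $\Gamma_W$. This covers (a)–(d).

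For (e), take $H=n\hat L_n-L/2$. Since $n\hat L_n$ is an integer and $0\le L/2\le1/2$, the minimum of $H$ is attained at a minimizer of $\hat L_n$ with largest true error. This error equals $2(\lceil\min H\rceil-\min H)$, so its law does not depend on $W$. □

*Remark 5.* No other choice of $(\mathcal B,r)$ improves the order of (4).

For symmetric intervals, let $g$ have independent uniform signs. Then $\max_C|g(C)|\ge V/2$, while $\mathbf E\max_{B\in\mathcal B}|g(B)|\le\sqrt{2V\log(2|\mathcal B|)}$. So (2) forces $8r^2\log(2|\mathcal B|)\ge V$, and $v_0$ is at least of order $V^{1/3}$.

For arbitrary intervals, take $g=1$ on a nonempty set $C$ and $g=-V$ elsewhere. By (2), $C$ contains some $B\in\mathcal B$ with $|B|\ge|C|/r$. At least half of all sets $C$ have $|C|\ge V/2$, and a given $B$ lies in a proportion $2^{-|B|}$ of all sets. Hence $|\mathcal B|\ge2^{V/(2r)-1}$, and $v_0$ is at least of order $V^{1/2}$.

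### 6.6 Proof of Theorem 3

Here a single set will serve as the shield. Fix $V\ge1$, and consider the chains

$$\emptyset=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_l=[V].$$

Call a chain even or odd according to the parity of $V-l$. Let $\mathbf A_V$ be the list made of $2^{[V]}$ and all the odd chains. Let $\mathbf B_V$ be the list of the even chains.

By Lemma 3 in the appendix, with $g=0$ and $t=0$, these lists have the same length $M_V$. By the same lemma, for all $g$ and $t$,

$$\sum_{K\in\mathbf A_V}\mathbb 1\Big\{\max_{C\in K}g(C)>t\Big\}=\sum_{K\in\mathbf B_V}\mathbb 1\Big\{\max_{C\in K}g(C)>t\Big\}. \tag{5}$$

Divide $U=[0,\epsilon_0)$ into intervals $U_V$ of length $2^{-V}\epsilon_0$, for $V\ge1$. Divide $U_V$ into $M_V$ equal sites, and each site into $V$ equal cells. Subsets of $[V]$ correspond to unions of cells in a site.

On the sites of $U_V$, place the families of $\mathbf A_V$ if $V\le W$, and those of $\mathbf B_V$ otherwise, one family on each site. Let $\Gamma_W$ consist of all the sets so obtained, together with $[0,1]\setminus U$.

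A shattered set is contained in a member of $\Gamma_W$, hence in one site or in $[0,1]\setminus U$. Since a chain cannot shatter two points, $\Gamma_W$ has VC dimension $W$.

Let $\epsilon\ge\epsilon_0$, $G=\mu_n-\mu$ and $E=\{|G(U)|\le\epsilon\}$. Outside $E$, the set $[0,1]\setminus U$ deviates by more than $\epsilon$. Every measurable $C\subset U$ satisfies $G(C)\ge-\epsilon_0$, so it can only deviate by more than $\epsilon$ upwards. If two disjoint subsets of $U$ do so, then

$$G(U)>2\epsilon-\epsilon_0\ge\epsilon.$$

On $E$, therefore, at most one site carries a deviation.

Let $K_{V,i}$ be the family placed on the $i$-th site of $U_V$, and let $G_{V,i}\in\mathbb R^V$ be the vector of the values of $G$ on its cells. We obtain

$$Q(n,\epsilon,\Gamma_W,\mu)=\mathbf{Pr}(E^c)+\sum_{V\ge1}\sum_{i=1}^{M_V}\mathbf{Pr}\Big(E\cap\Big\{\max_{C\in K_{V,i}}G_{V,i}(C)>\epsilon\Big\}\Big).$$

The law of $(G(U),G_{V,i})$ does not depend on $i$, so we may replace $G_{V,i}$ by $G_{V,1}$ in each term. By (5), the inner sum is then the same for $\mathbf A_V$ and $\mathbf B_V$. □

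## 7 Appendix - Two identities for indicator functions

The first identity underlies the linear algebra proofs of Sauer's lemma [4], [10].

**Lemma 2.** *Let $\mathcal F$ be a collection of subsets of a finite set $\Omega$, with VC dimension at most $d$. For every $K\subset\Omega$, there are integers $c_A$ such that*

$$\mathbb 1\{K\subset F\}=\sum_{A\subset K,\ |A|\le d}c_A\,\mathbb 1\{A\subset F\}\qquad\text{for all }F\in\mathcal F.$$

*Proof.* We use induction on $|K|$. There is nothing to prove if $|K|\le d$. Otherwise, some $K_0\subset K$ is not a trace of $\mathcal F$ on $K$. For all $F\in\mathcal F$,

$$0=\prod_{e\in K_0}\mathbb 1_F(e)\prod_{e\in K\setminus K_0}(1-\mathbb 1_F(e))=\sum_{K_0\subset A\subset K}(-1)^{|A\setminus K_0|}\,\mathbb 1\{A\subset F\}.$$

The term $A=K$ has coefficient $\pm1$, and the induction hypothesis applies to all the other terms. □

The second identity is a form of inclusion-exclusion for the standard triangulation of the cube. We give a direct proof.

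**Lemma 3.** *Let $S$ be a finite set, $g\in\mathbb R^S$ and $t\in\mathbb R$. Then*

$$\mathbb 1\Big\{\max_{C\subset S}g(C)\le t\Big\}=\sum_{\emptyset=C_0\subsetneq\dots\subsetneq C_l=S}(-1)^{|S|-l}\,\mathbb 1\Big\{\max_{0\le j\le l}g(C_j)\le t\Big\}.$$

*Proof.* We use induction on $|S|$, the case $S=\emptyset$ being clear. Identify a chain with the ordered partition of $S$ into the blocks $C_j\setminus C_{j-1}$. Fix $a\in S$.

Suppose that $g(a)\ge0$. If $a$ lies in a block $B=C_j\setminus C_{j-1}$ other than $\{a\}$, replace $B$ by the two consecutive blocks $B\setminus\{a\},\{a\}$. This adds the set $C_j\setminus\{a\}$ to the chain. The sign changes and the maximum does not, so the two terms cancel.

The unpaired chains are those whose first block is $\{a\}$. They correspond to the chains of $S\setminus\{a\}$, with the same sign and with the maximum increased by $g(a)$. By induction, their sum is

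$$\mathbb 1\Big\{g(a)+\max_{C\subset S\setminus\{a\}}g(C)\le t\Big\},$$

which is the left-hand side.

If $g(a)<0$, replace $B$ by $\{a\},B\setminus\{a\}$ instead. The added set is $C_{j-1}\cup\{a\}$, and the two terms cancel again. The unpaired chains are those whose last block is $\{a\}$. They correspond to the chains of $S\setminus\{a\}$, with the same sign and the same maximum. The induction hypothesis concludes the proof. □
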